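# Confidence Intervals for the Test Error of Bagging and Random Forests from a Single Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bagged ensemble comes with a free estimate of its test error, computed from out-of-bag observations. How should an error bar be attached to it? The intervals in use have no coverage guarantee, and central limit theorems for cross-validation need more stability than bagging provides. We construct an interval for the mean-squared error of the fitted ensemble that requires no further training. Its asymptotic coverage is at least the nominal level, uniformly over all base learners and distributions with bounded predictions and responses. The coverage is asymptotically exact when the variance is non-degenerate and the members satisfy a near-orthogonality condition, which is checked from the same run. The number of members must diverge, but it may do so arbitrarily slowly relative to the sample size. The main ingredient is a normal approximation for leave-one-out sums that needs a matrix of influences to be small only in operator norm. The limiting variance has an extra term. In a simple example, the naive variance estimate is about half the correct value, and the jackknife-after-bootstrap estimate is about twice that value or more.

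**Keywords:** random forests, bagging, out-of-bag error, cross-validation, Stein's method.

## 1. Introduction

Bagging and random forests (Breiman, 1996a, 2001) fit a base learner to many random subsets of the data and average the results. Part of their appeal is that they assess themselves. Each observation is left out of a fraction of the fits and can be used to test them, which yields the *out-of-bag error* (Breiman, 1996b). It is much harder to say how far this number may be from the true test error. Every observation tests some members and trains the others, so the out-of-bag losses are dependent, in a way that varies with the learner.

This paper constructs a confidence interval that accounts for this dependence in regression. It allows bags of full size and treats the base learner as a black box.

### 1.1. Background and setup

Let $\mathcal D=(Z_1,\dots,Z_n)$ consist of i.i.d. pairs $Z_i=(X_i,Y_i)$ with law $\nu$ on $\mathcal X\times\mathbb R$. The inner product and norm of $L_2(\nu)$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. An average over an empty set is zero.

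**Bagged ensembles.** Let $\xi_1,\dots,\xi_t$ be i.i.d. and independent of $\mathcal D$. Each $\xi_b$ consists of a list of $m$ indices, called the *bag*, and an independent seed. The member $T_b:\mathcal X\to\mathbb R$ is the output of a measurable base learner that sees only the listed observations and the seed. The ensemble is $\bar T_t=t^{-1}\sum_bT_b$, and its test error is
$$\mathrm{MSE}_t=\psi(\bar T_t),\qquad \psi(f)=\int (f(x)-y)^2\,d\nu(x,y).$$

**The out-of-bag error.** Let $r_{ib}$ be the indicator that $i$ is absent from bag $b$. Let $\hat e_i$ be the average of $T_b(X_i)-Y_i$ over those $b$ with $r_{ib}=1$, and put
$$\mathrm{OOB}_t=\frac1n\sum_i\hat e_i^2,\qquad \hat V_0=\frac1n\sum_i(\hat e_i^2-\mathrm{OOB}_t)^2 .$$
The *naive interval* is $\mathrm{OOB}_t\pm z(\hat V_0/n)^{1/2}$, where $z=\Phi^{-1}(1-\alpha/2)$ and $\Phi$ is the standard normal distribution function.

**The problem to be solved.** Rajanala, Bates, Hastie and Tibshirani (2022) found in simulations that the naive interval undercovers. They proposed two alternatives, based on the delta method and the jackknife after the bootstrap, and evaluated them empirically. They also noted that they had no principled way to choose the number of trees. Two questions remain. Can an interval for $\mathrm{MSE}_t$ with provably correct coverage be computed from the fitted ensemble alone? If so, how large must $t$ be?

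### 1.2. Related work and contributions

The naive interval for cross-validation can also undercover (Bates, Hastie and Tibshirani, 2024). Central limit theorems for cross-validation were proved by Austern and Zhou (2020) and Bayle et al. (2020). Their stability conditions ask, roughly, that changing one observation moves the loss function by $o(n^{-1/2})$ in $L_2$. In that regime the naive variance is correct for the test error. Bagging guarantees stability of order $n^{-1/2}$ for any bounded base learner, and in general no better (Soloff, Barber and Willett, 2024). It therefore sits just outside this theory. Limit theorems beyond the stable regime are known for special statistics, such as nearest neighbor sums (Bickel and Breiman, 1983).

For ensembles, Bénard, Da Veiga and Scornet (2022) bound the bias of the out-of-bag error. Du et al. (2024) give convergence rates for risk estimates built from pairs of members. Neither gives a limit distribution. Wager, Hastie and Efron (2014) estimate the variance of a single prediction, using a number of trees proportional to $n$. Lopes, Wu and Lee (2020) fix the data and use the conditional independence of the members to quantify the gap between $\mathrm{MSE}_t$ and its limit. We use their expansion of $\mathrm{MSE}_t$ in Lemma B.3.

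**Contributions.** We prove a normal approximation for the out-of-bag error with full-size bags, and give a consistent estimate of its variance. The usual stability condition concerns the trace of a Gram matrix of influence functions. Ours concerns only its largest eigenvalue. We then add a diagnostic that makes the interval asymptotically valid without that condition. Both results hold whenever $t\to\infty$, so the required number of trees is not tied to $n$.

The variance formula is a discrete counterpart of the second-order Stein formula (Bellec and Zhang, 2021). The covariance calculation behind it goes back to Rogers and Wagner (1978). The normal approximation borrows ideas from second-order Poincaré inequalities (Chatterjee, 2009) and from limit theorems for Skorohod integrals (Nourdin and Nualart, 2010; Last, Molchanov and Schulte, 2024). We prove the version we need directly.

**Outline.** Section 2 describes the interval, Section 3 states its guarantees, and Section 4 gives examples. The proofs follow the references.

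## 2. Methodology

### 2.1. Estimating the variance

For a small set $A\subset\{1,\dots,n\}$, define the infinite ensemble with $A$ deleted,
$$\vartheta_A(x)=\mathbb E[T_1(x)\mid \mathcal D,\ \text{bag 1 avoids }A].$$
This function does not depend on $(Z_i)_{i\in A}$. We write $\vartheta,\vartheta_i,\vartheta_{ij}$ when $A=\emptyset,\{i\},\{i,j\}$, and set
$$e_i=\vartheta_i(X_i)-Y_i,\qquad L_i=e_i^2,\qquad \Delta_{ij}=L_i-(\vartheta_{ij}(X_i)-Y_i)^2 .$$
Thus $\Delta_{ij}$ is the influence of observation $j$ on the loss at observation $i$. With $\bar L$ the average of the $L_i$, the variance that we need turns out to be
$$\frac1n\sum_i(L_i-\bar L)^2+\frac1n\sum_{i\ne j}\Delta_{ij}\Delta_{ji}.\tag{2.1}$$
The first term is the naive variance. The second says that two observations contribute only to the extent that each influences the other.

A plug-in estimate of the second term would accumulate Monte Carlo bias over $n^2$ pairs. To avoid this, form four disjoint groups of $t'=\lfloor t/4\rfloor$ members. Let $q_k$ be the probability that a bag avoids $k$ given indices. For group $g$, put
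$$\hat e^{\,g}_{i}=\frac1{t'q_1}\sum_{b\in g}r_{ib}(T_b(X_i)-Y_i),\qquad \hat e^{\,g}_{ij}=\frac1{t'q_2}\sum_{b\in g}r_{ib}r_{jb}(T_b(X_i)-Y_i).$$
Labeling the groups I to IV, our variance estimate is
$$\hat V=\hat V_0+\frac1n\sum_{i\neq j}\big(\hat e^{\,\rm I}_i\hat e^{\,\rm II}_i-\hat e^{\,\rm I}_{ij}\hat e^{\,\rm II}_{ij}\big)\big(\hat e^{\,\rm III}_j\hat e^{\,\rm IV}_j-\hat e^{\,\rm III}_{ji}\hat e^{\,\rm IV}_{ji}\big).\tag{2.2}$$

### 2.2. Centering the interval

The statistic $\mathrm{OOB}_t$ uses only about $q_1t$ members at each point, which causes a bias of order $1/t$. We remove it by testing pairs of members on their common out-of-bag points, as in Masegosa et al. (2020) and Du et al. (2024). Let
$$h_{bb'}(x,y)=(T_b(x)-y)(T_{b'}(x)-y),\qquad O_{bb'}=\{i:r_{ib}r_{ib'}=1\},\qquad N_{bb'}=|O_{bb'}|.$$
Define
$$\widehat{\mathrm{MSE}}=\frac1{t^2}\sum_{b,b'}\frac1{N_{bb'}}\sum_{i\in O_{bb'}}h_{bb'}(Z_i).\tag{2.3}$$

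### 2.3. Checking the normal approximation

Form $t'$ disjoint quadruples of members. For a quadruple $(T_1,\dots,T_4)$, average $\frac12(T_1-T_2)(T_3-T_4)(X_i)$ over the points absent from all four bags, and square the result. Let $\hat\kappa$ be the mean of these $t'$ squares. It is small when the deviations of different members from $\vartheta$ are nearly orthogonal.

> **Algorithm 1: Confidence interval for $\mathrm{MSE}_t$**
>
> **Input:** a level $\alpha$, a variance floor $v_0>0$, and a threshold $\epsilon\in(0,1)$.
>
> - If $\hat\kappa\le\epsilon$, set $\hat w=z\sqrt{\max(\hat V,v_0)/n}$.
> - Otherwise, set $\hat w=5\sqrt{\log(2/\epsilon)/(2N_{\min})}$, where $N_{\min}=\min_{b,b'}N_{bb'}$.
>
> **Return:** $\hat I=[\widehat{\mathrm{MSE}}-\hat w,\ \widehat{\mathrm{MSE}}+\hat w]$.

The algorithm uses only the out-of-bag predictions and the responses. It takes $O(n^2t+nt^2)$ operations.

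## 3. Main results

**Notation.** Define
$$W=\frac1{\sqrt n}\sum_i\big(L_i-\psi(\vartheta_i)\big),\qquad \sigma^2=\mathbb EW^2 .$$
Let $\Gamma$ be the Gram matrix of the influence functions $d_j=\vartheta-\vartheta_j$, and put
$$\gamma(\mathcal D)=\sum_{j,k}\langle d_j,d_k\rangle^2,\qquad \kappa(\mathcal D)=\mathbb E\big[\langle T_1-\vartheta,T_2-\vartheta\rangle^2\mid\mathcal D\big].$$
Their expectations are denoted by $\gamma$ and $\kappa$. The letter $C$ denotes an absolute constant, which may change between occurrences.

**Assumptions.**

**A1.** The responses and the functions $T_b$ take values in $[-1,1]$.

**A2.** We have $n\ge100$ and $t\ge4$. Each bag consists of $m\le n$ uniform draws with replacement, or of $m\le0.9n$ uniform draws without replacement.

**Theorem 3.1.** *Suppose A1 and A2 hold, and let $\delta=\gamma^{1/8}+n^{-1/8}+t^{-1/2}$. Then $\mathbb E|\hat V-\sigma^2|\le C\delta$. If $\sigma>0$, then*
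$$\sup_s\Big|\mathbb P\big(\sqrt n(\widehat{\mathrm{MSE}}-\mathrm{MSE}_t)\le s\sigma\big)-\Phi(s)\Big|\le\frac{C\sqrt\delta}{\sigma},\tag{3.1}$$
*and for every $\alpha\in(0,1)$,*
$$\Big|\mathbb P\Big(|\widehat{\mathrm{MSE}}-\mathrm{MSE}_t|\le z\sqrt{\max(\hat V,0)/n}\Big)-(1-\alpha)\Big|\le\frac{C\sqrt\delta}{\sigma}.\tag{3.2}$$
*Both bounds also hold for $\mathrm{OOB}_t$ in place of $\widehat{\mathrm{MSE}}$, with $\delta+\sqrt n/t$ in place of $\delta$.*

**Theorem 3.2.** *Fix $\alpha\in(0,1)$ and $v_0>0$. As $n\to\infty$, let $t\to\infty$ and $\epsilon\to0$ with $\epsilon^2\min(n,t)\to\infty$. Then*
$$\liminf_{n\to\infty}\ \inf\ \mathbb P(\mathrm{MSE}_t\in\hat I)\ \ge\ 1-\alpha,$$
*where the infimum is over all distributions, base learners and bag sizes allowed by A1 and A2. Along any sequence with $\kappa=o(\epsilon)$ and $\liminf\sigma^2>v_0$, the coverage tends to $1-\alpha$, and $\sqrt n\,\hat w/(z\sigma)\to1$ in probability.*

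**Remarks.** Lemma C.1 shows that $\operatorname{tr}\Gamma\le C$ always holds. Hence
$$\|\Gamma\|_{\rm op}^2\le\gamma(\mathcal D)\le C\|\Gamma\|_{\rm op}\le C\operatorname{tr}\Gamma.$$
Stability of order $o(n^{-1/2})$ under deletion means that the trace vanishes. Theorem 3.1 covers that case, and also the case of many small eigenvalues with a non-vanishing sum. In addition, $\gamma(\mathcal D)\le C\kappa(\mathcal D)$ by Lemma B.2. This is why variation among the members of one ensemble can certify a statement about repeated samples.

Some condition is needed for (3.1). Let $Y$ be a random sign independent of $X$, let $\mathbb P(X=x_0)=1/n$, and use $n$ draws with replacement. Set $T_b\equiv1$ if bag $b$ contains $x_0$, and $T_b\equiv0$ otherwise. Then $\sigma^2=4\mathbb E\vartheta_1^2$ is bounded below, yet $W=0$ with probability at least $(1-1/n)^n$.

The results have limits. We do not prove that $\gamma\to0$ for fully grown CART trees. For them, Theorem 3.2 gives validity, and exactness remains conditional. The exponents in $\delta$ are not optimized, and the convergence in Theorem 3.2 may be slow. When the diagnostic fails, the interval is conservative, with width of order $\sqrt{\log(1/\epsilon)/n}$ if $\log t=o(n)$.

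## 4. Examples

### 4.1. Local base learners

**Proposition 4.1.** *Suppose A1 and A2 hold, $\mathcal X$ is a separable metric space, and $\rho>0$. Let $T^{\rm loc}(x)\in[-1,1]$ depend on $\xi_1$ only through the seed and the sub-list of drawn indices whose covariates lie within distance $\rho$ of $x$. Then, for independent test covariates $X$ and $X'$,*
$$\gamma\le C\,\mathbb E\|T_1-T^{\rm loc}\|^2+C\,\mathbb P(\operatorname{dist}(X,X')\le2\rho).$$

For a fixed covariate law without atoms, it follows that $\gamma\to0$ for bagged $k$-nearest neighbors with $k=o(m)$, including $k=1$. The same is true of forests whose partitions are generated by the seed and whose cell diameters tend to zero in probability. No lower bound on the leaf size is needed.

### 4.2. Comparison with existing standard errors

Let $X$ be uniform on $[0,1]$, and let $Y$ be an independent random sign. Divide $[0,1]$ into $n$ equal cells and fix $a\in(0,1]$. Use $n$ draws with replacement, and let $T_b(x)$ be $a$ times the average in-bag response in the cell of $x$.

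We compare with the existing estimates in the absence of Monte Carlo noise. The naive variance is then the first term of (2.1), denoted $V_{\rm naive}$. On the same scale, the jackknife-after-bootstrap variance is
$$V_{\rm jab}=(n-1)\sum_j(S_j-\bar S)^2,\qquad S_j=\frac1{n-1}\sum_{i\ne j}(\vartheta_{ij}(X_i)-Y_i)^2,$$
where $\bar S$ is the average of the $S_j$.

**Proposition 4.2.** *In this example, $\kappa\le C/n$. There is an absolute constant $\omega>0$ such that, up to errors $O(a^3)+o(1)$ as $n\to\infty$,*
$$\sigma^2=8\omega a^2,\qquad \mathbb EV_{\rm naive}=4\omega a^2,\qquad \mathbb EV_{\rm jab}\ge16\omega a^2 .$$

So for small $a$, both estimates are off by a constant factor, while $\hat V$ is consistent by Theorem 3.1.

---

# Supplementary Material

**Outline of proofs.** Appendix A derives both theorems from four lemmas, which are proved in Appendix B. Appendix C treats the sampling scheme and the examples. Appendix D states the standard results that are used.

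**Notation and conventions.** Assumptions A1 and A2 hold throughout, so $q_k\ge1/C$ for $k\le4$. The Euclidean norm of any array is $|\cdot|$. We write $O_1(x)$ for a random variable whose mean absolute value is at most $Cx$, and put $\eta=n^{-1/2}+t^{-1/2}$.

A *deletion family* is a collection of bounded random arrays $F(A)$, indexed by the sets $A$ up to some size, such that $F(A)$ is a function of $(Z_i)_{i\notin A}$. Define
$$F^j(A)=F(A\cup\{j\}),\qquad \nabla_jF=F-F^j,\qquad \nabla F=(\nabla_jF)_{j\le n}.$$
An omitted argument means $A=\emptyset$. The operators $\nabla_j$ commute and are idempotent. Put $\nabla_B=\prod_{j\in B}\nabla_j$ and
$$[F]_k^2=\sum_{|B|\le k}|\nabla_BF|^2.$$
For $k\le4$ and any bilinear product with $|FG|\le|F||G|$,
$$\nabla_j(FG)=F\,\nabla_jG+(\nabla_jF)\,G^j,\qquad [FG]_k\le C[F]_k[G]_k,\qquad[\nabla F]_{k-1}\le C[F]_k.\tag{S.1}$$
The middle bound follows from Cauchy–Schwarz and the identity $\nabla_B(FG)=\sum_{B_1\cup B_2=B}\pm\nabla_{B_1}F\,\nabla_{B_2}G$. These facts are algebraic and hold for any functions of $A$.

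Let $\mathbb E_j$ denote integration over $Z_j$. Since $F^j$ does not involve $Z_j$,
$$\mathbb E[wF]=\mathbb E[w\nabla_jF]\qquad\text{whenever }\mathbb E_jw=0.\tag{S.2}$$

The central family is defined for $|A|\le3$ by
$$u_i(A)=n^{-1/2}\,1\{i\notin A\}\,\Big((\vartheta_{A\cup\{i\}}(X_i)-Y_i)^2-\psi(\vartheta_{A\cup\{i\}})\Big).$$
Lemma C.1 gives $[\vartheta(x)]_4\le C$ for every $x$, and hence $[\vartheta^i(x)]_3\le C$. With (S.1), this yields
$$\mathbb E_iu_i(A)=0,\qquad [u_i]_3\le Cn^{-1/2}.\tag{S.3}$$
Note that $W=\sum_iu_i$. Finally, set
$$J_{ij}=\nabla_ju_i,\qquad V=\sum_{i,j}J_{ij}J_{ji},\qquad \tau=\|J\|_{\rm op}+n^{-1/2},$$
and for a deletion family $F$ with values in $[0,1]$, set
$$\theta(F)=\big(\mathbb E[F\tau^2]\big)^{1/2}+n^{-1/2}\Big(1+\mathbb E\sum_j|\nabla_jF|\Big).$$

## Appendix A: High-level proofs of the theorems

**Proof of Theorem 3.1.** Lemma B.2 gives $\theta(1)\le C(\gamma+1/n)^{1/4}\le C\delta^2$. By Lemma B.1(i), $\sigma\le C$ and $\mathbb E|V-\sigma^2|\le C\delta$. Lemma B.3(iii) then gives $\mathbb E|\hat V-\sigma^2|\le C\delta$.

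Put $\beta=\sqrt\delta/\sigma$. We may assume $\beta\le1/2$. Let $f_0$ be as in Lemma D.1, and let $f(w)=f_0(w/\sigma)$. Lemma B.1(ii), applied to $\sigma^2f/C$, shows that
$$\Big|\mathbb E\Big[\tfrac W\sigma f_0(\tfrac W\sigma)-f_0'(\tfrac W\sigma)\Big]\Big|=\frac1\sigma\big|\mathbb E[Wf(W)-\sigma^2f'(W)]\big|\le\frac{C\delta^2}{\sigma^3}+\frac{C\delta}{\sigma^2}\le C\beta^2 .$$
Let $S=\sqrt n(\widehat{\mathrm{MSE}}-\mathrm{MSE}_t)/\sigma$. Lemma B.3(i) gives $\mathbb E|S-W/\sigma|\le C\beta^2$. Thus $S$ is within Wasserstein distance $C\beta^2$ of $N(0,1)$, and Lemma D.1 yields (3.1).

By Markov's inequality, $|\hat V/\sigma^2-1|\le\beta$ outside an event of probability $C\beta$. When this holds, the event in (3.2) lies between the two events $\{|S|\le z\sqrt{1\pm\beta}\}$. Since $\sup_z|\Phi(z\sqrt{1\pm\beta})-\Phi(z)|\le C\beta$, this proves (3.2). For $\mathrm{OOB}_t$, use Lemma B.3(ii) in place of B.3(i). ∎

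**Proof of Theorem 3.2.** Consider any sequence of problems satisfying A1 and A2.

We start with the second branch of the algorithm. Condition on $\xi_1,\dots,\xi_t$, and assume $N_{\min}\ge1$, since otherwise $\hat w=\infty$. The difference $\widehat{\mathrm{MSE}}-\mathrm{MSE}_t$ is an average of hold-out errors of the functions $h_{bb'}$, which take values in $[-1,4]$. By Hoeffding's lemma, each has moment generating function at most $\exp(25s^2/(8N_{\min}))$. By Jensen's inequality, so does their average. The second interval therefore misses with probability at most $\epsilon$.

For the first branch, let $F$ be the cutoff in Lemma B.4, so that $\theta(F)\to0$. The variables $V$ and $F$ are bounded, and $\mathbb EW^2\le C$. Hence any subsequence has a further subsequence along which $(W,V,F)$ converges in law to some $(W_*,V_*,F_*)$. By Lemma B.1(ii) and uniform integrability,
$$\mathbb E\big[F_*\,g(V_*)(W_*-\mathrm isV_*)e^{\mathrm isW_*}\big]=0$$
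for every real $s$ and smooth $g$. Applying this to $g(v)e^{s^2v/2}$ shows that $\mathbb E[F_*g(V_*)e^{\mathrm isW_*+s^2V_*/2}]$ has derivative zero in $s$. As $g$ is arbitrary, we obtain
$$\mathbb E\big[F_*g(V_*)e^{\mathrm isW_*}\big]=\mathbb E\big[F_*g(V_*)e^{-s^2V_*/2}\big].$$
Taking $g=1$ and $s\to\infty$ shows that $V_*\ge0$ almost surely on $\{F_*>0\}$. Therefore, under the measure $F_*\,d\mathbb P$, the conditional law of $W_*$ given $V_*$ is $N(0,V_*)$.

Lemma B.3(iv) gives $\mathbb P(\hat\kappa\le\epsilon,\ \kappa(\mathcal D)>2\epsilon)\le C\eta/\epsilon\to0$. On the event $\{\kappa(\mathcal D)\le2\epsilon\}$, we have $F=1$ and $\gamma(\mathcal D)\le C\epsilon$. Now use Lemma B.3(i), B.3(iii) and the portmanteau theorem. For every $x>0$, the limit superior of the probability of taking the first branch and missing is at most
$$\mathbb P\Big(F_*=1,\ |W_*|\ge z\sqrt{\max(V_*,v_0)}-x\Big)\le2\big(1-\Phi(z-x/\sqrt{v_0})\big).$$
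Letting $x\to0$ gives $\alpha$, which proves the first assertion.

If $\kappa=o(\epsilon)$, then $\mathbb P(\hat\kappa>\epsilon)\le(\kappa+C\eta)/\epsilon\to0$, and $\gamma\to0$. The second assertion then follows from Theorem 3.1. ∎

## Appendix B: Primary lemmas

The first lemma uses nothing about bagging beyond (S.3).

**Lemma B.1.** *(i) We have $|V|\le C$, $\mathbb EW^2=\mathbb EV$ and $\operatorname{var}(V)\le C\theta(1)$.*

*(ii) Suppose $f(w,v)$ and its partial derivatives $f_w,f_v$ are bounded by 1, and $f_w,f_v$ are 1-Lipschitz. Then every deletion family $F$ with values in $[0,1]$ satisfies*
$$\big|\mathbb E\big[F\,\big(Wf(W,V)-Vf_w(W,V)\big)\big]\big|\le C\theta(F).$$

*Proof.* By (S.1) and (S.3), the quantities $[u]_3$, $[J]_2$ and $[V]_2$ are at most $C$. Each row of $J$ satisfies $[J_{i\cdot}]_2\le Cn^{-1/2}$.

Suppose $w_1,\dots,w_n$ are deletion families with $\mathbb E_iw_i(A)=0$ for all $A$. Two applications of (S.2) give
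$$\mathbb E\Big(\sum_iw_i\Big)^2=\sum_{i,j}\mathbb E[\nabla_jw_i\,\nabla_iw_j]\le\sum_{i,j}\mathbb E(\nabla_jw_i)^2.\tag{B.1}$$
The choice $w_i=u_i$ gives $\mathbb EW^2=\mathbb EV$. The choices $\nabla_ku_i$ and $\nabla_l\nabla_ku_i$, summed over $k$ and $l$, give
$$\mathbb E|\nabla W|^2+\mathbb E|\nabla^2W|^2\le C.\tag{B.2}$$

Let $G=Fg(W,V)$, where $g$ is 1-Lipschitz and bounded by 1. Call a random vector $c$ *small* if $\max_j|c_j|\le Cn^{-1/2}$ and $|c|\le C\tau$. The product rule gives $|\nabla_jG|\le F(|\nabla_jW|+|\nabla_jV|)+|\nabla_jF|$. By (B.2) and Cauchy–Schwarz,
$$\mathbb E|c\cdot\nabla G|\le C\theta(F)\qquad\text{for small }c.\tag{B.3}$$

*Step 1.* We claim that
$$\big|\mathbb E[G\,(u\cdot\nabla W-V)]\big|\le C\theta(F).\tag{B.4}$$
We have $u\cdot\nabla W=\sum_{i,k}J_{ik}u_k$ and $\mathbb E_iJ_{ik}=0$. By (S.2) and the product rule,
$$\mathbb E[G\,u\cdot\nabla W]=\sum_{i,k}\mathbb E\big[J_{ik}(GJ_{ki}+u_k^i\nabla_iG)\big]=\mathbb E[GV]+\mathbb E[c\cdot\nabla G],$$
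where $c_i=\sum_kJ_{ik}u^i_k=(Ju)_i-(JJ)_{ii}$. The first expression shows $|c_i|\le Cn^{-1/2}$. The second shows $|c|\le\|J\|_{\rm op}(|u|+|J|)$. Thus $c$ is small, and (B.3) proves the claim.

*Step 2.* We claim that every $\mathbb R^n$-valued deletion family $\zeta$ with $[\zeta]_1\le C$ satisfies
$$\big|\mathbb E[G\,\zeta\cdot\nabla V]\big|\le C\theta(F).\tag{B.5}$$
Let $M^{(k)}=J+J^k=2J-\nabla_kJ$. Its rows have norm at most $Cn^{-1/2}$, and $\mathbb E_jM^{(k)}_{ji}=0$. Since $\nabla_kJ_{ij}=\nabla_jJ_{ik}$, the product rule gives
$$\nabla_kV=\sum_{i,j}M^{(k)}_{ji}\,\nabla_jJ_{ik},$$
$$G\zeta_k\nabla_jJ_{ik}=\nabla_j(G\zeta_kJ_{ik})-J^j_{ik}\big(G\nabla_j\zeta_k+\zeta_k^j\nabla_jG\big).$$
Multiply the second identity by $M^{(k)}_{ji}$, sum, and apply (S.2) to the first term. With $P_{jk}=\sum_iM^{(k)}_{ji}J^j_{ik}$, the result is
$$\begin{aligned}\mathbb E[G\,\zeta\cdot\nabla V]={}&\mathbb E\Big[G\sum_{i,k}(2\nabla_iW-\nabla_k\nabla_iW)J_{ik}\zeta_k\Big]\\&-\mathbb E\Big[G\sum_{j,k}P_{jk}\nabla_j\zeta_k\Big]-\mathbb E\Big[\sum_j\nabla_jG\sum_kP_{jk}\zeta^j_k\Big].\end{aligned}$$
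Every column of $J$ has norm at most $\tau$. So the sum in the first term is at most $C\tau(|\nabla W|+|\nabla^2W|)$ in absolute value, and this term is $O(\theta(F))$ by (B.2).

Next, each row of $P$ has norm at most $Cn^{-1/2}|J^j|\le Cn^{-1/2}$. Also,
$$P_{jk}=2(JJ)_{jk}-\sum_i(\nabla_kJ_{ji})J_{ik}-\sum_iM^{(k)}_{ji}\nabla_jJ_{ik}.$$
These three matrices have Euclidean norms at most $2\tau|J|$, $\tau|\nabla J|$ and $Cn^{-1/2}|\nabla J|$. Hence $|P|\le C\tau$, and the second term is $O(\theta(F))$. The vector $c_j=\sum_kP_{jk}\zeta_k^j$ satisfies $|c_j|\le C|P_{j\cdot}|$, so it is small, and (B.3) bounds the third term. This proves (B.5).

*Step 3.* Take $G=1$ and $\zeta=\nabla V$ in (B.5). By Lemma D.2, $\operatorname{var}(V)\le\mathbb E|\nabla V|^2\le C\theta(1)$, which completes (i).

For (ii), (S.2) gives $\mathbb E[WFf]=\mathbb E[u\cdot\nabla(Ff)]$. By the product rule and Taylor's theorem,
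$$\nabla_k(Ff)=Ff_w\nabla_kW+Ff_v\nabla_kV+O\big(|\nabla_kF|+(\nabla_kW)^2+(\nabla_kV)^2\big).$$
Since $|u_k|\le Cn^{-1/2}$, the remainders contribute $O(\theta(F))$. Apply (B.4) with $g=f_w$, and (B.5) with $g=f_v$ and $\zeta=u$. ∎

**Lemma B.2.** *We have $\gamma(\mathcal D)\le C\kappa(\mathcal D)$. Also, every deletion family $F$ with values in $[0,1]$ satisfies*
$$\mathbb E[F\tau^4]\le C\Big(\mathbb E[F\gamma(\mathcal D)]+\frac1n+\frac1{n^2}\sum_{i\ne k}\mathbb E|F-F(\{i,k\})|\Big).$$

*Proof.* Applied to $\langle T_1,f\rangle$, Lemma C.1 gives $\sum_j\langle d_j,f\rangle^2\le C\operatorname{var}(\langle T_1,f\rangle\mid\mathcal D)$ for every $f\in L_2(\nu)$. So the positive operator $\sum_jd_j\otimes d_j$ is dominated by $C$ times the conditional covariance operator of $T_1$. Comparing squared Hilbert–Schmidt norms proves the first claim.

For the second claim, note that $|J_{ii}|=|u_i|\le Cn^{-1/2}$. For $i\ne j$,
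$$\sqrt n\,J_{ij}=\Delta_{ij}-\Psi_{ij},\qquad\text{where }\ \Psi_{ij}=\psi(\vartheta_i)-\psi(\vartheta_{ij}).$$
Write $\psi$ also for the family $A\mapsto\psi(\vartheta_A)$, which satisfies $[\psi]_2\le C$. Then $\nabla_j\psi=2\langle\vartheta-y,d_j\rangle-\|d_j\|^2$ and $\Psi_{ij}=\nabla_j\psi-\nabla_i\nabla_j\psi$. Using $\|d_j\|^2\le\|\Gamma\|_{\rm op}\le\gamma(\mathcal D)^{1/2}$ and $\operatorname{tr}\Gamma\le C$, we get
$$|\nabla\psi|^2\le C\gamma(\mathcal D)^{1/2},\qquad |\Psi|^2/n\le C\gamma(\mathcal D)^{1/2}+C/n.\tag{B.6}$$

Let $Q_{ij}=\vartheta_i(X_i)-\vartheta_{ij}(X_i)$, so that $\Delta_{ij}=2e_iQ_{ij}-Q_{ij}^2$. The matrix with entries $Q_{ij}^2$ has row sums at most $C$ and column sums at most $\|Q\|_{\rm op}^2$. By Schur's test, $\|\Delta\|_{\rm op}\le C\|Q\|_{\rm op}$. Therefore
$$\tau^4\le C\big(n^{-2}|QQ^\top|^2+\gamma(\mathcal D)+n^{-2}\big).\tag{B.7}$$

Define vectors $d^A(x)=(\vartheta_A(x)-\vartheta_{A\cup\{j\}}(x))_{j\le n}$ and kernels $K_A(x,x')=d^A(x)\cdot d^A(x')$. Row $i$ of $Q$ is $d^{\{i\}}(X_i)$, and $\iint K_\emptyset^2\,d\nu\,d\nu=\gamma(\mathcal D)$. For every $x$, Lemma C.1 gives
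$$|d^A(x)|\le C\quad(|A|\le2),\qquad\sum_k|d^A(x)-d^{A\cup\{k\}}(x)|^2\le C\quad(|A|\le1).$$
It follows that
$$|QQ^\top|^2\le2\sum_{i\ne k}K_{\{i,k\}}(X_i,X_k)^2+Cn,\qquad\sum_{i\ne k}\iint K_{\{i,k\}}^2\le2n^2\gamma(\mathcal D)+Cn.$$
Finally, $F(\{i,k\})$ and $K_{\{i,k\}}$ do not involve $Z_i$ or $Z_k$. Replacing $F$ by $F(\{i,k\})$, integrating out these two points, and changing back gives
$$\mathbb E\big[FK_{\{i,k\}}(X_i,X_k)^2\big]\le\mathbb E\Big[F\iint K^2_{\{i,k\}}\Big]+C\,\mathbb E|F-F(\{i,k\})|.$$
Combining these bounds with (B.7) completes the proof. ∎

**Lemma B.3.** *The statistics of Section 2 satisfy:*

*(i) $\sqrt n(\widehat{\mathrm{MSE}}-\mathrm{MSE}_t)=W+O_1(\eta)$;*

*(ii) $\sqrt n(\mathrm{OOB}_t-\mathrm{MSE}_t)=W+O_1(\gamma^{1/4}+\eta+\sqrt n/t)$;*

*(iii) $|\hat V-V|\le C\gamma(\mathcal D)^{1/4}+O_1(\eta)$;*

*(iv) $\hat\kappa=\kappa(\mathcal D)+O_1(\eta)$.*

*Proof.* We use two facts repeatedly.

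First, fix up to four members. Given their randomizing parameters and in-bag observations, their common out-of-bag points are i.i.d. from $\nu$. By Lemma C.2, a bounded hold-out average over these points has mean-squared error at most $C/n$.

Second, given $\mathcal D$, the members are i.i.d. So a one-sample or multi-sample U-statistic of order at most four in the members has conditional variance at most $C/t$ times the conditional second moment of its kernel.

(i) Let $H_{bb'}$ be $\sqrt n$ times the difference between the inner average in (2.3) and $\int h_{bb'}d\nu$. Then $\mathbb EH_{bb'}^2\le C$, and
$$\sqrt n(\widehat{\mathrm{MSE}}-\mathrm{MSE}_t)=t^{-2}\sum_{b,b'}H_{bb'}=\mathbb E[H_{12}\mid\mathcal D]+O_1(t^{-1/2}).$$
Put $\tilde H=H_{12}N_{12}/(nq_1^2)$. Lemma C.2 and Cauchy–Schwarz give $H_{12}-\tilde H=O_1(n^{-1/2})$. Moreover,
$$\mathbb E[\tilde H\mid\mathcal D]=\frac1{\sqrt n}\sum_i\mathbb E\Big[h_{12}(Z_i)-\int h_{12}\,d\nu\ \Big|\ \mathcal D,\ r_{i1}=r_{i2}=1\Big]=W.$$

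(ii) Let $N_i=\sum_br_{ib}$ and $\tilde e_i=(tq_1)^{-1}\sum_br_{ib}(T_b(X_i)-Y_i-e_i)$. Then
$$\hat e_i-e_i-\tilde e_i=(\hat e_i-e_i)\big(1-N_i/(tq_1)\big).$$
Both factors on the right have second moment at most $C/t$. Hence $\hat e_i^2=L_i+2e_i\tilde e_i+O_1(1/t)$. We also have the expansion used by Lopes, Wu and Lee (2020),
$$\mathrm{MSE}_t=\psi(\vartheta)+2\langle\vartheta-y,\bar T_t-\vartheta\rangle+\|\bar T_t-\vartheta\|^2,$$
whose last term is $O_1(1/t)$. Subtracting gives
$$\mathrm{OOB}_t-\mathrm{MSE}_t=\bar L-\psi(\vartheta)+\frac2t\sum_bg_b+O_1(1/t),$$
where the $g_b$ are i.i.d. and centered given $\mathcal D$. Direct calculation shows that
$$g_1=\mathbb E\Big[\frac1{nq_1^2}\sum_{i\in O_{12}}h_{12}(Z_i)-\int h_{12}\,d\nu\ \Big|\ \mathcal D,\xi_1\Big]-\frac1{nq_1}\sum_ir_{i1}L_i+\psi(\vartheta).$$
By the first fact and Lemma C.2, the first term has second moment at most $C/n$, and the second has conditional variance at most $C/n$. Thus $\mathbb Eg_1^2\le C/n$. It remains to note that $\sqrt n(\bar L-\psi(\vartheta))-W=-n^{-1/2}\sum_i\nabla_i\psi$. By (B.6), this is at most $C\gamma(\mathcal D)^{1/4}$ in absolute value.

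(iii) We have $\hat e_i^2=L_i+O_1(t^{-1/2})$ and $n^{-1}\sum_i|\psi(\vartheta_i)-\bar L|\le C(1+|W|)/\sqrt n$. So $\hat V_0=\sum_iJ_{ii}^2+O_1(\eta)$. Also, (B.6) gives
$$\Big|\sum_{i\ne j}J_{ij}J_{ji}-\frac1n\sum_{i\ne j}\Delta_{ij}\Delta_{ji}\Big|\le C\gamma(\mathcal D)^{1/4}+Cn^{-1/2}.$$
The second term of (2.2) is a four-sample U-statistic with conditional mean $n^{-1}\sum_{i\ne j}\Delta_{ij}\Delta_{ji}$. It therefore suffices to bound the second moment of its kernel.

Put $R_i=r_{i1}r_{i2}$ and $R_i'=r_{i3}r_{i4}$. Including the terms $i=j$ changes the kernel by at most $C$. The kernel then factorizes as $UU'/n$, where
$$U=\sum_ih_{12}(Z_i)R_i\big(q_1^{-2}-q_2^{-2}R'_i\big),\qquad U'=\sum_jh_{34}(Z_j)R'_j\big(q_1^{-2}-q_2^{-2}R_j\big).$$
Since $q_2=q_1^2+O(1/n)$, each bracket has mean $O(1/n)$. Conditioning on $(\mathcal D,\xi_1,\xi_2)$ and using Lemma C.2 gives $\mathbb EU^4\le Cn^2$, and the same holds for $U'$. So the kernel has second moment at most $C$.

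(iv) Let $\Lambda=\frac14\langle T_1-T_2,T_3-T_4\rangle^2\in[0,4]$. Expanding around $\vartheta$ gives $\mathbb E[\Lambda\mid\mathcal D]=\kappa(\mathcal D)$. By the first fact, each square in $\hat\kappa$ is within $O_1(n^{-1/2})$ of the corresponding copy of $\Lambda$. These $t'$ copies are i.i.d. given $\mathcal D$. ∎

**Lemma B.4.** *Under the conditions of Theorem 3.2, there is a deletion family $F$ with values in $[0,1]$ such that $F=1$ when $\kappa(\mathcal D)\le2\epsilon$, and $\theta(F)\to0$.*

*Proof.* With $\Lambda$ as above, let $\kappa_A=\mathbb E[\Lambda\mid\mathcal D,\text{ bags 1 to 4 avoid }A]$. Put $\ell=\log(1/(3\sqrt\epsilon))$, which we may assume is at least 1. Let $F(A)$ be the truncation to $[0,1]$ of
$$\ell^{-1}\log\frac{\sqrt\epsilon}{\kappa_A+\epsilon}.$$
Then $F=1$ if $\kappa(\mathcal D)\le2\epsilon$, and $F=0$ if $\kappa(\mathcal D)\ge\sqrt\epsilon$. Also, $F(A)$ is a $(1/\epsilon)$-Lipschitz function of $\kappa_A$. By Lemma C.1, the average of $|\kappa_\emptyset-\kappa_{\{i,k\}}|$ over $i\neq k$ is at most $C/\sqrt n$. Lemma B.2 now gives
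$$\mathbb E[F\tau^4]\le C\big(\sqrt\epsilon+1/(\epsilon\sqrt n)\big)\to0.$$

It remains to bound $\sum_j|\nabla_jF|$. Let $x_j=(\kappa_{\{j\}}+\epsilon)/(\kappa_\emptyset+\epsilon)$. Separating the cases $x_j\ge1/2$ and $x_j<1/2$ gives
$$|\nabla_jF|\le2|x_j-1|/\ell+4(x_j-1)^2.$$
By Lemma C.1, $\sum_j(x_j-1)^2\le C\,\mathbb E[\Lambda^2\mid\mathcal D]/(\kappa_\emptyset+\epsilon)^2\le C/\epsilon$.

For the linear term we use the argument behind the level-one inequality (Talagrand, 1996). Fix $\mathcal D$, and let $\tilde{\mathbb E}$ be expectation under the density $(\Lambda+\epsilon)/(\kappa_\emptyset+\epsilon)\le5/\epsilon$. Then $x_j=\tilde{\mathbb E}R_j/q_1^4$, where $R_j=r_{j1}r_{j2}r_{j3}r_{j4}$. Put $c_j=\operatorname{sign}(x_j-1)$. For every $s>0$, Jensen's inequality and Lemma C.2 give
$$q_1^4\sum_j|x_j-1|=\tilde{\mathbb E}\sum_jc_j(R_j-q_1^4)\le\frac{\log(5/\epsilon)+Cns^2}{s}.$$
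Optimizing over $s$, we conclude that
$$n^{-1/2}\sum_j|\nabla_jF|\le\frac{C\sqrt{\log(5/\epsilon)}}{\ell}+\frac C{\epsilon\sqrt n}\to0.\qquad∎$$

## Appendix C: Secondary lemmas and the examples

The case $|B|=1$ of the next lemma is the stability bound of Soloff, Barber and Willett (2024).

**Lemma C.1.** *Let $g$ be a square-integrable function of $(\xi_1,\dots,\xi_4)$, and let $g(A)$ be its conditional mean given that all four bags avoid $A$. Then*
$$\sum_{1\le|B|\le4}(\nabla_Bg)^2\le C\operatorname{var}(g).$$

*Proof.* We may assume $\mathbb Eg=0$. Put $p_k=q_k^4$, and let $R_A$ be the indicator that all four bags avoid $A$. Then $\nabla_Bg=\mathbb E[g\chi_B]$, where $\chi_B=\sum_{A\subset B}(-1)^{|A|}R_A/p_{|A|}$. It suffices to show, for each $k\le4$, that the Gram matrix of $(\chi_B)_{|B|=k}$ has operator norm at most $C$. Its entries are
$$\mathbb E[\chi_B\chi_{B'}]=\sum_{A'\subset B'}\frac{(-1)^{|A'|}}{p_{|A'|}}\sum_{A\subset B}(-1)^{|A|}\,\pi_{|A'\setminus A|}(|A|),\qquad\pi_l(x)=\frac{p_{x+l}}{p_x}.$$
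With and without replacement, respectively,
$$\pi_l(x)=\Big(1-\frac l{n-x}\Big)^{4m},\qquad\pi_l(x)=\prod_{s=0}^{l-1}\Big(1-\frac m{n-x-s}\Big)^4.$$
For $l\le4$, both functions are analytic and bounded by $C$ on the complex disc $|x|\le n/2$. By Cauchy's estimate, their derivatives of order $d\le4$ are $O(n^{-d})$ on $[0,4]$.

Let $d=|B\setminus B'|$, and fix $A'$ and $A\cap B'$. This fixes $l=|A'\setminus A|$. The remaining sum, over $A\setminus B'$, is a finite difference of $\pi_l$ of order $d$. Hence $|\mathbb E[\chi_B\chi_{B'}]|\le Cn^{-d}$. For each $B$, at most $Cn^d$ sets $B'$ have this value of $d$. So the Gram matrix has absolute row sums at most $C$. ∎

**Lemma C.2.** *Let $k\le4$, $R_j=\prod_{b\le k}r_{jb}$, and $c\in[-1,1]^n$. Then for all real $s$,*
$$\mathbb E\exp\Big(s\sum_jc_j(R_j-q_1^k)\Big)\le e^{Cns^2}.$$
*In addition, $\mathbb E[1/\max(1,\sum_jR_j)]\le C/n$.*

*Proof.* For $k=1$, apply Lemma D.3. For larger $k$, let $R_j'=\prod_{b<k}r_{jb}$ and write
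$$R_j-q_1^k=R_j'(r_{jk}-q_1)+q_1(R_j'-q_1^{k-1}).$$
Condition on the first $k-1$ bags and use induction. Taking every $c_j=-1$ gives $\mathbb P(\sum_jR_j<nq_1^k/2)\le e^{-n/C}$, which implies the last claim. ∎

**Proof of Proposition 4.1.** Fix $\mathcal D$ and $x$. Let $I(x)$ index the training points within distance $\rho$ of $x$, and let $M$ be the number of draws in $I(x)$. Then $\operatorname{var}(M)\le|I(x)|$.

Suppose $|I(x)|\le n/2$ and $j\notin I(x)$. Given the seed and the local sub-list, the mean of $r_{j1}$ is
$$\Big(1-\frac1{n-|I(x)|}\Big)^{m-M}\qquad\text{or}\qquad1-\frac{m-M}{n-|I(x)|},$$
according to the sampling scheme. Both are $(2/n)$-Lipschitz in $M$. So $|\operatorname{cov}(T^{\rm loc}(x),r_{j1})|\le2|I(x)|^{1/2}/n$.

Now $d_j(x)=-\operatorname{cov}(T_1(x),r_{j1})/q_1$. Applying Lemma C.1 to $T_1(x)-T^{\rm loc}(x)$ gives
$$b(x):=\sum_{j\notin I(x)}d_j(x)^2\le C\,\mathbb E\big[(T_1(x)-T^{\rm loc}(x))^2\mid\mathcal D\big]+C|I(x)|/n.$$
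If $|I(x)|>n/2$, this follows directly from Lemma C.1.

When $\operatorname{dist}(x,x')>2\rho$, the sets $I(x)$ and $I(x')$ are disjoint, so $K_\emptyset(x,x')^2\le C(b(x)+b(x'))$. Otherwise $K_\emptyset(x,x')^2\le C$. The result follows from $\gamma=\mathbb EK_\emptyset(X,X')^2$ and $\mathbb E|I(X)|/n=\mathbb P(\operatorname{dist}(X,X')\le\rho)$. ∎

**Proof of Proposition 4.2.** Let $x$ and $x'$ lie in different cells, containing $N$ and $N'$ training points. Conditioning on the number of draws in each cell gives
$$|\operatorname{cov}(T_1(x),T_1(x')\mid\mathcal D)|\le|q_{N+N'}-q_Nq_{N'}|\le\frac{NN'}ne^{-(N+N')/2}\le\frac Cn.$$
Two test points share a cell with probability $1/n$. Since $\kappa=\mathbb E[\operatorname{cov}(T_1(X),T_1(X')\mid\mathcal D,X,X')^2]$, we get $\kappa\le C/n$.

Write $j\sim i$ when $j\ne i$ and the two points share a cell, and let $n_i$ be the number of such $j$. By symmetry, $\vartheta_i(X_i)=as_i$, where
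$$s_i=w_i\sum_{j\sim i}Y_j,\qquad w_i=\frac{1-q_{1+n_i}/q_1}{n_i},$$
with $w_i=0$ if $n_i=0$. Note that $w_i=w_j$ when $i\sim j$. For $N$ Poisson with mean 1,
$$\mathbb Es_1^2=\mathbb E[n_1w_1^2]\to\omega:=\mathbb E\big[(1-e^{-N})^2/N;\ N\ge1\big].$$

We have $L_i=1-2aY_is_i+a^2s_i^2$. Thus $W=-2aW_1+a^2W_2$, where $W_1=n^{-1/2}\sum_iY_is_i$, and $\mathbb EW_2^2\le C$ by (B.1) and Lemma C.1. The symmetry of the weights gives $\mathbb EW_1^2=2\mathbb Es_1^2$, which proves the formula for $\sigma^2$. The second formula follows from
$$V_{\rm naive}=4a^2\Big(\frac1n\sum_is_i^2-\frac{W_1^2}n\Big)+O(a^3).$$

Finally, $S_n$ is a symmetric function of $Z_1,\dots,Z_{n-1}$. It depends on each covariate only through its cell. It is invariant under relabeling the cells and under flipping all signs. So $\mathbb E[S_n\mid Z_1]$ is constant, and Lemma D.2 gives $\mathbb EV_{\rm jab}\ge2(n-1)\operatorname{var}(S_n)$.

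Let $n_i'$ and $w_i'$ be the counts and weights after deleting point $n$. For $i\sim j$, the coefficient of $Y_iY_j$ in $(n-1)S_n$ is $-4aw_i'+2a^2(w_i')^2(n_i'-1)$. Its absolute value is at least $4aw_i'(1-a/2)$. The products $Y_iY_j$ are orthonormal given the covariates, so
$$(n-1)\operatorname{var}(S_n)\ge8a^2(1-a/2)^2\,\mathbb E[n_1'(w_1')^2].$$
The last expectation also tends to $\omega$. ∎

## Appendix D: Background results

**Lemma D.1** (Chen, Goldstein and Shao, 2011, Chapters 2 and 3). *The Wasserstein distance $d$ between the law of $S$ and $N(0,1)$ is at most $\sup|\mathbb E[Sf_0(S)-f_0'(S)]|$. The supremum is over functions with $|f_0|\le2$, $|f_0'|\le1$ and $f_0'$ 2-Lipschitz. The Kolmogorov distance is at most $2\sqrt d$.*

**Lemma D.2** (Efron and Stein, 1981; Boucheron, Lugosi and Massart, 2013, Theorem 3.1). *Let $V$ be a square-integrable function of independent variables, and suppose $V^j$ does not depend on the $j$th of them. Then $\operatorname{var}(V)\le\sum_j\mathbb E(V-V^j)^2$.*

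*If $S_j$ is a fixed symmetric square-integrable statistic of an i.i.d. sample with its $j$th point removed, then $\mathbb E\sum_j(S_j-\bar S)^2=\sum_{k\ge1}kv_k$. Here $v_k$ is the variance of the order-$k$ part of the Hoeffding decomposition of $S_n$.*

**Lemma D.3** (Hoeffding, 1963, Theorem 4; Boucheron, Lugosi and Massart, 2013, Section 6.1). *Let $S$ be a function of $m$ independent variables that changes by at most 2 when one of them changes. Alternatively, let $S$ be a sum of $m$ draws without replacement from a list of numbers in $[-1,1]$. In either case, $\mathbb Ee^{s(S-\mathbb ES)}\le e^{ms^2/2}$ for all real $s$.*
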